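# A Short Proof of the Constant Regret of Follow the Belief in Leadership Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A leader repeatedly faces a follower whose behaviour is one of finitely many known profiles. The main theorem of Bisi et al. (2017) bounds the pseudo-regret of their algorithm, *Follow the Belief*, by an explicit constant. We derive that constant from one quadratic inequality, the inequality of arithmetic and geometric means, and a geometric series, without any concentration inequality. The statement needs a correction, because it is false as printed. The logarithm in the definition of the gap must be taken inside the expectation, and in degenerate instances the first round must be charged separately. We prove the corrected statement for arbitrary profiles and tie-breaking, and we give counterexamples to the printed one. We also show that the printed hypothesis still implies constant regret, with a different constant.

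## 1 INTRODUCTION

An agent who commits to a strategy in public can profit from knowing how her opponent will react. In security applications this knowledge is often missing, since an attacker may optimize exactly, optimize with noise, or ignore the defence altogether. If the interaction is repeated, past attacks can be used to choose among these explanations.

Bisi et al. (2017) formalize this task and propose *Follow the Belief* (`FB`), which always best responds to the most likely explanation. Their Theorem 3 bounds the pseudo-regret of `FB` by

$$\sum_{k\neq k^*}\frac{2(\lambda_k^2+\lambda_{k^*}^2)\,\Delta L_k}{(\Delta b_k)^2}. \tag{1}$$

Here $\Delta L_k$ is the cost of trusting the wrong profile $k$, $\lambda_k$ is the range of its log-likelihoods, and $\Delta b_k>0$ is its gap from the true profile $k^*$. Our aim is an elementary and complete derivation of this bound.

**Original contributions** We give a short proof in which the usual exponential moment is replaced by the expected reciprocal of an affine function. The estimate for one round then reduces to $2u-1\le u^2$, and the sum over the rounds gives the constant in (1), slightly improved (Theorem 1).

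Our statement differs from the printed one in two respects:

- Our gap is a difference of expected logarithms, whereas the printed gap is a difference of logarithms of expectations. With the printed gap, bound (1) is false, even when all probabilities are positive (Proposition 1).
- When zero probabilities are allowed, an additive term of at most 1 may be needed for the first round.

The printed inequality therefore cannot be proved verbatim. We do prove that its hypothesis, left unchanged, implies a regret bound independent of the horizon (Theorem 2).

## 2 RELATED WORKS

The closest work is Bisi et al. (2017), from which we take the model, the algorithm and the form of the bound. Their proof is in an appendix that we could not consult. As we recall it, and as their bibliography and constant suggest, it compares the likelihood of each wrong profile with that of the true one, and applies the inequality of McDiarmid (1989) to each of the two log-likelihood sums. We keep this pairwise comparison, together with the standard decomposition of the regret over wrong choices (Auer et al., 2002).

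The exponential consistency of maximum likelihood under adaptively chosen experiments goes back to Chernoff (1959). Tehrani et al. (2012) obtain bounded regret for a likelihood-ratio policy in dynamic pricing. Slivkins et al. (2025) and Karajgikar et al. (2026) characterize when greedy learning succeeds in structured bandits and in partial monitoring, respectively.

The shortest argument we know for bounded regret uses the square root of the likelihood ratio, whose mean is the coefficient of Bhattacharyya (1943). Kang (2026, Theorem 24) is a recent application to greedy learning. We borrow this device for Theorem 2. The bound it produces does not imply Theorem 1, as Section 6 shows.

Our estimate for one round bounds $1/y$ by a chord, a classical step in proofs of the Kantorovich inequality (Nakamura, 1960; Rennie, 1963). For independent variables in a common interval, the tail bound we reach also follows from Hoeffding (1963, Theorem 1) and the inequality of Bretagnolle and Huber (1979). Our contribution is the direct derivation and its application to `FB`.

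## 3 PROBLEM FORMULATION

There are $M$ targets, with values $v_m\in(0,1]$, and $\Delta_M$ is the set of distributions over them. An *attacker profile* $A$ is a map $\boldsymbol\sigma_A:\Delta_M\to\Delta_M$.

In round $n$ the defender announces $\boldsymbol\sigma_{D,n}\in\Delta_M$. Given the past and this commitment, the protected target $i_{D,n}\sim\boldsymbol\sigma_{D,n}$ and the attacked target $i_{A,n}\sim\boldsymbol\sigma_A(\boldsymbol\sigma_{D,n})$ are drawn independently. The defender observes the attack and loses $l_n=v_{i_{A,n}}\mathcal I\{i_{A,n}\ne i_{D,n}\}$. The expected loss of a commitment $\boldsymbol\sigma$ is thus

$$L(\boldsymbol\sigma,A)=\sum_m\sigma_A(\boldsymbol\sigma)_m\,v_m\,(1-\sigma_m),$$

and $\boldsymbol\sigma_D^*(A)$ denotes a fixed minimizer of it.

**Definition 1.** *An instance consists of the game above, known profiles $A_1,\dots,A_K$, and an unknown index $k^*$ identifying the actual attacker. With $L^*:=L(\boldsymbol\sigma_D^*(A_{k^*}),A_{k^*})$, the pseudo-regret after $N$ rounds is*

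$$R_N:=\mathbb E\Big[\sum_{n=1}^N l_n\Big]-NL^*.$$

We write $\Delta L_k:=L(\boldsymbol\sigma_D^*(A_k),A_{k^*})-L^*\in[0,1]$ and $\mathcal S:=\{\boldsymbol\sigma_D^*(A_k):1\le k\le K\}$.

## 4 SEPARATION OF THE ATTACKER PROFILES

We place no restriction on the maps $\boldsymbol\sigma_{A_k}$, so stochastic, Stackelberg and quantal response (SUQR) attackers are all allowed. The profiles enter the analysis through a range and a gap.

### 4.1 RANGES

For $\boldsymbol\sigma\in\mathcal S$, let $\mathbb E_{\boldsymbol\sigma}$ denote expectation over one attack $i\sim\boldsymbol\sigma_{A_{k^*}}(\boldsymbol\sigma)$. Let $B_k:=\sigma_{A_k}(\boldsymbol\sigma)_i$ be the likelihood of that attack under $A_k$, which Bisi et al. (2017) call a belief realization. Note that $B_{k^*}>0$ almost surely.

As in their paper, $\lambda_k$ is the difference between the largest and the smallest value of $\ln\sigma_{A_k}(\boldsymbol\sigma)_m$, over all $\boldsymbol\sigma\in\mathcal S$ and all $m$ with $\sigma_{A_k}(\boldsymbol\sigma)_m>0$.

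### 4.2 GAPS

For $k\ne k^*$, the printed gap and the corrected gap are, respectively,

$$\Delta b_k:=\min_{\boldsymbol\sigma\in\mathcal S}\big(\ln\mathbb E_{\boldsymbol\sigma}[B_{k^*}]-\ln\mathbb E_{\boldsymbol\sigma}[B_k]\big),$$

$$g_k:=\min_{\boldsymbol\sigma\in\mathcal S}\mathbb E_{\boldsymbol\sigma}\big[\ln B_{k^*}-\ln B_k\;\big|\;B_k>0\big].$$

Zero likelihoods eliminate a profile, and they are excluded from $g_k$ just as they are from $\lambda_k$. If $B_k=0$ almost surely, the conditional expectation is defined to be $+\infty$. Throughout, $1/\infty=0$.

When zero likelihoods cannot occur, $g_k$ is the least Kullback–Leibler divergence between the responses of $A_{k^*}$ and $A_k$ to a commitment in $\mathcal S$.

## 5 IDENTIFYING THE ATTACKER

### 5.1 FOLLOW THE BELIEF

`FB` starts from the uniform belief, updates it by Bayes' rule, and best responds to a profile of largest belief. Equivalently, with $B_{k,t}:=\sigma_{A_k}(\boldsymbol\sigma_{D,t})_{i_{A,t}}$, in round $n$ it chooses

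$$k_n\in\arg\max_k\prod_{t<n}B_{k,t}$$

and commits to $\boldsymbol\sigma_D^*(A_{k_n})$. Ties are broken arbitrarily. Conditioning on $k_n$ in each round gives

$$R_N=\sum_{k\ne k^*}\Delta L_k\sum_{n=0}^{N-1}\mathbb P(k_{n+1}=k). \tag{2}$$

**Theorem 1** (`FB` pseudo-regret upper bound)**.** *Suppose that $g_k>0$ for every $k\neq k^*$. Then, for every $N$, `FB` satisfies*

$$R_N\;\le\; r+\sum_{k\ne k^*}\frac{(\lambda_k+\lambda_{k^*})^2\,\Delta L_k}{g_k^2}\;\le\; r+\sum_{k\ne k^*}\frac{2(\lambda_k^2+\lambda_{k^*}^2)\,\Delta L_k}{g_k^2},$$

*where*

$$r:=\sum_{k\neq k^*:\ g_k>\lambda_k+\lambda_{k^*}}\mathbb P(k_1=k)\,\Delta L_k\le 1$$

*is part of the regret of the first round. Moreover, $r=0$ if, for each $k\ne k^*$, there is $\boldsymbol\sigma\in\mathcal S$ such that the support of $\boldsymbol\sigma_{A_k}(\boldsymbol\sigma)$ is contained in that of $\boldsymbol\sigma_{A_{k^*}}(\boldsymbol\sigma)$.*

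The proof is in Appendix A.1. We rescale each log-likelihood ratio to a positive variable whose reciprocal has mean at most 1. A wrong profile can lead only if the arithmetic mean of these variables is small. Their geometric mean is then small too, which is unlikely by Markov's inequality.

The term $r$ vanishes, in particular, when the actual attacker is SUQR or stochastic with full support. It cannot be dropped in general. Take $\mathbf v=(1/2,1)$, let the actual attacker $A_1$ always attack target 1, and let $A_2$ attack uniformly. Then $\lambda_1=\lambda_2=0$ and $g_2=\ln2$, but breaking the initial tie in favour of $A_2$ costs $1/2$.

### 5.2 THE PRINTED GAP

The next two results explain the correction. Neither is used in the proof of Theorem 1.

**Proposition 1** (Failure of the printed bound)**.** *There are instances with two stochastic attackers, $k^*=1$ and $0<\Delta b_2<\infty$, in which $R_N$ exceeds (1) for all large $N$ under every tie-breaking rule. Both attackers can be chosen with full support.*

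**Theorem 2** (Constant regret under the printed hypothesis)**.** *Suppose that $\Delta b_k>0$ for every $k\ne k^*$. Then, for every $N$, `FB` satisfies*

$$R_N\le\sum_{k\ne k^*}\frac{8\sqrt M\,\Delta L_k}{(1-e^{-\Delta b_k})^2}.$$

The proofs are in Appendices A.2 and A.3. The full-support instances of Proposition 1 have $\Delta b_2\ge\ln(4/3)$ and $\lim_N R_N\ge(\sqrt M-1)\Delta L_2$. Hence the order $\sqrt M$ in Theorem 2 is optimal.

## 6 COMPARISON WITH KNOWN ARGUMENTS

Assume for this comparison that all probabilities are positive, and put $\delta:=g_k/(\lambda_k+\lambda_{k^*})$. Let $\rho$ be the largest Bhattacharyya coefficient $\sum_m\sqrt{p_mq_m}$ between the responses $\mathbf p$ of $A_{k^*}$ and $\mathbf q$ of $A_k$ to a commitment in $\mathcal S$.

Table 1: Three bounds on the expected number of selections of $A_k$.

| Argument | Main tool | Bound |
|---|---|---|
| Concentration, applied once to the log-likelihood ratio | Hoeffding's lemma and an optimized exponential moment | $1/(1-e^{-2\delta^2})$ |
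| Square root of the likelihood ratio | Bhattacharyya coefficient | $1/(1-\rho)$ |
| Appendix A.1 | A quadratic inequality and AM–GM | $1/\delta^2$ |

The first two bounds can be smaller than ours when $\delta$ is small, but neither implies the constant of Theorem 1. To see this, consider two stochastic attackers that are uniform outside target 1. The actual one gives that target probability $0.95$, and the other gives it $M^{-2}$. As $M\to\infty$, both ranges are $\ln M+O(1)$, the gap $g_k$ is $1.9\ln M+O(1)$, and $\rho\to\sqrt{0.05}$. The required factor $2(\lambda_k^2+\lambda_{k^*}^2)/g_k^2$ tends to about $1.11$, as does ours. The first two bounds tend to about $1.20$ and $1.29$.

Both known routes therefore need a further argument to reach the stated constant. Ours reaches it directly and uses no calculus.

## 7 CONCLUSIONS AND FUTURE RESEARCH

Once the gap is defined through expected log-likelihoods, the regret bound of `FB` follows from elementary algebra, up to a first-round term in degenerate instances. The printed gap also guarantees constant regret, but it does not support the printed constant. It would be interesting to find an equally short analysis of *Follow the Regret*, the look-ahead algorithm of Bisi et al. (2017), which need not select a most likely profile.

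## A PROOFS

### A.1 PROOF OF THEOREM 1

Fix $k\ne k^*$ and write

$$\Lambda:=\lambda_k+\lambda_{k^*},\qquad X_t:=\ln B_{k^*,t}-\ln B_{k,t}\in(-\infty,+\infty].$$

By *the past* we mean the history before round $t$ together with the commitment of round $t$. Two facts follow from the definitions.

- **(a)** Conditionally on the past and on $X_t<\infty$, the variable $X_t$ lies in an interval of length $\Lambda$ and has mean at least $g_k$.
- **(b)** If $k_{n+1}=k$, then $X_1+\dots+X_n\le0$. In particular, all these terms are finite.

**Main case: $g_k<\Lambda$.** Put $\delta:=g_k/\Lambda\in(0,1)$ and

$$Y_t:=1-\delta^2+2\delta X_t/\Lambda .$$

Under the conditioning in (a), $Y_t$ lies in an interval $[u-\delta,u+\delta]$ and has mean at least $1+\delta^2$. Hence $u+\delta\ge1+\delta^2$, and so $Y_t\ge u-\delta\ge(1-\delta)^2>0$. Dividing $(Y_t-u)^2\le\delta^2$ by $Y_t$ and taking this conditional expectation, we get

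$$(u^2-\delta^2)\,\mathbb E[1/Y_t]\;\le\;2u-\mathbb E[Y_t]\;\le\;2u-1-\delta^2\;\le\;u^2-\delta^2 .$$

Here $u^2-\delta^2>0$, and $1/Y_t=0$ when $X_t=\infty$. Thus $1/Y_t$ has mean at most 1 given the past alone, and by induction

$$\mathbb E\Big[\frac1{Y_1\cdots Y_n}\Big]\le1 .$$

If $k_{n+1}=k$ with $n\geq 1$, then (b) and the AM–GM inequality give

$$Y_1\cdots Y_n\le\Big(\frac{Y_1+\dots+Y_n}{n}\Big)^n\le(1-\delta^2)^n .$$

By Markov's inequality, $\mathbb P(k_{n+1}=k)\le(1-\delta^2)^n$, which also holds trivially for $n=0$. Therefore

$$\sum_{n\ge0}\mathbb P(k_{n+1}=k)\le\frac1{\delta^2}=\frac{\Lambda^2}{g_k^2}.$$

**Degenerate case: $g_k\ge\Lambda$.** Suppose that, under the conditioning in (a), $X_t\le0$ had probability $w>0$. Then all values would be at most $\Lambda$, and the mean would be at most $(1-w)\Lambda<g_k$, a contradiction. So $X_t>0$ almost surely, and by (b) the profile $A_k$ can be selected only in the first round. Its contribution to (2) is $\mathbb P(k_1=k)\Delta L_k$. This is included in $r$ if $g_k>\Lambda$, and it is at most $\Lambda^2\Delta L_k/g_k^2$ if $g_k=\Lambda$.

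Substituting both cases in (2) and using $\Lambda^2\le2(\lambda_k^2+\lambda_{k^*}^2)$ proves the two bounds.

Finally, suppose that the support of $\mathbf q=\boldsymbol\sigma_{A_k}(\boldsymbol\sigma)$ is contained in that of $\mathbf p=\boldsymbol\sigma_{A_{k^*}}(\boldsymbol\sigma)$. Since $\mathbf q$ sums to 1 on its support, some target has $q_m\ge p_m>0$. One finite log-likelihood ratio under $\boldsymbol\sigma$ is then nonpositive, so all the finite ones are at most $\Lambda$. Hence $g_k\le\Lambda$, and $k$ does not contribute to $r$. ∎

### A.2 PROOF OF PROPOSITION 1

The actual attacker $A_1$ and the alternative $A_2$ ignore the commitment and play fixed distributions $\mathbf p$ and $\mathbf q$. Thus

$$\Delta b_2=\ln\frac{\sum_m p_m^2}{\sum_m p_mq_m}.$$

**An instance with four targets.** Let $\mathbf v=(3/4,1/2,1/2,1)$, let $\mathbf p$ be uniform on $\{1,2,3\}$, and let $\mathbf q$ be uniform on $\{3,4\}$. The best responses protect targets 1 and 4, respectively, so $\Delta L_2=1/4$. We have $\Delta b_2=\ln2$ and $\lambda_1=\lambda_2=0$. Hence (1) equals zero, as it would for any positive value of the gap. However, with probability $1/3$ the first attack hits target 3, after which $A_2$ leads strictly. So $R_N\ge1/12$ for $N\ge2$.

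**Instances with full support.** Let $M=s^2$ for an integer $s\ge2$. Set $v_2=1$ and $v_m=1/2$ for $m\neq2$. Let $\mathbf q$ be uniform, and let

$$p_1=\frac1s,\qquad p_m=\frac1{s(s+1)}\quad(m\ge2).$$

The best responses to $A_1$ and $A_2$ protect targets 1 and 2, respectively, and

$$\Delta L_2=\frac1{2s}-\frac1{s(s+1)}>0,\qquad\lambda_1=\ln(s+1),\qquad\lambda_2=0,\qquad\Delta b_2=\ln\frac{2s}{s+1}.$$

Every target other than 1 is strictly more likely under $A_2$. So `FB` selects $A_2$ in round $n+1\ge2$ whenever the first $n$ attacks all miss target 1. By (2),

$$\lim_{N\to\infty}R_N\ge\Delta L_2\sum_{n\ge1}(1-1/s)^n=(s-1)\Delta L_2 .$$

In contrast, (1) is $O(\ln^2s)\,\Delta L_2$. For $s=1000$, it is below $200\,\Delta L_2$, while the limiting regret is at least $999\,\Delta L_2$. ∎

### A.3 PROOF OF THEOREM 2

Fix $k\ne k^*$ and $\boldsymbol\sigma\in\mathcal S$, and let $\mathbf p$ and $\mathbf q$ be the responses of $A_{k^*}$ and $A_k$. Put $c:=\sum_mp_m^2\ge1/M$ and $\rho_{\boldsymbol\sigma}:=\sum_m\sqrt{p_mq_m}$.

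We use, in order, the definition of $\Delta b_k$, the inequality $p-q\le2\sqrt p\,(\sqrt p-\sqrt q)$, and the Cauchy–Schwarz inequality:

$$c\,(1-e^{-\Delta b_k})\le\sum_mp_m(p_m-q_m)\le2\sum_mp_m^{3/2}(\sqrt{p_m}-\sqrt{q_m})\le2\Big(\sum_mp_m^3\Big)^{1/2}(2-2\rho_{\boldsymbol\sigma})^{1/2}.$$

Since $\sum_mp_m^3\le c\max_m p_m\le c^{3/2}$, squaring gives

$$1-\rho_{\boldsymbol\sigma}\ge\frac{\sqrt c\,(1-e^{-\Delta b_k})^2}{8}\ge\frac{(1-e^{-\Delta b_k})^2}{8\sqrt M}=:\eta .$$

Given the past, $\sqrt{B_{k,t}/B_{k^*,t}}$ has mean $\rho_{\boldsymbol\sigma_{D,t}}\le1-\eta$. The product of these variables over $t\le n$ therefore has mean at most $(1-\eta)^n$, and it is at least 1 when $k_{n+1}=k$. By Markov's inequality, $\sum_{n\ge0}\mathbb P(k_{n+1}=k)\le1/\eta$. Substituting in (2) completes the proof. ∎
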